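\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\dto{\overset{d}{\to}}
\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Marginal Estimation of Binomial Time Series Driven by an Arbitrary Stationary Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for consistency and root-$n$ asymptotic normality of the marginal likelihood estimator in binomial time series regression with a latent Gaussian process. Dunsmuir and He obtained these properties under strong mixing. We show that the estimator is consistent if and only if the latent process is ergodic, and we find its exact rate. Its root-$n$ error converges in law if and only if the covariance matrix of the normalized score converges. The sandwich normal approximation holds for every square summable latent autocorrelation, and has a version valid down to zero latent variance. With stationary mixing regressors, the estimated intercept and variance follow the sample mean and variance of the unobserved series. As a result the slopes remain root-$n$ normal, with valid subsampling standard errors, for every cube summable autocorrelation. Neither exponent can be increased.
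\end{abstract}

\section{Introduction}

Serial dependence in a regression for counts is often attributed to an unobserved process in the linear predictor. The likelihood of such a parameter driven model is an integral whose dimension is the length of the series. For this reason estimators that avoid it have been studied since \citet{zeger}. Generalized linear model (GLM) estimation is treated by \citet{ddw} for Poisson responses, by \citet{dw} for negative binomial responses, and by \citet{bsc} for exponential families with a multiplicative latent process. GLM estimates are inconsistent in the binomial logit model. For that model \citet{wc} give a semiparametric method for binary data, and \citet{dh} propose the marginal likelihood. All of this asymptotic theory is for latent processes with short memory. In particular, Theorem 1 of \citet{dh}, which as far as we know is still the most general result for their estimator, requires strong mixing at a summable rate. Since the latent process is never seen, it is useful to know how much of this assumption is needed.

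Let $\{Z_t\}$ be a stationary Gaussian process with mean zero, variance one and autocorrelation $\rho$, and put $\alpha_t=\tau^{1/2}Z_t$. Given $\{Z_t\}$, the responses $Y_1,\ldots,Y_n$ are independent, and $Y_t$ has probability function $p_{m_t}(\cdot\mid x_t^\T\beta+\alpha_t)$, where
\[
p_m(y\mid w)=\binom my\exp\{yw-mb(w)\},\qquad b(w)=\log(1+e^w).
\]
The numbers of trials $m_t$ and the regressors $x_t\in\R^r$ may depend on $n$. The first coordinate of $x_t$ is one, and we call $\beta_2,\ldots,\beta_r$ the slopes. With $\delta=(\beta,\tau)$, define
\[
\pi_m(y\mid\eta,\tau)=E\,p_m(y\mid\eta+\tau^{1/2}Z_0),\qquad
l_t(\delta)=\log\pi_{m_t}(Y_t\mid x_t^\T\beta,\tau).
\]
The marginal likelihood estimator $\hat\delta$ maximizes $Q_n(\delta)=n^{-1}\sum_{t=1}^nl_t(\delta)$. Writing $\delta_0$ for the true value, the theorem of \citet{dh} asserts strong consistency and
\begin{equation}\label{eq:DH}
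\sqrt n(\hat\delta-\delta_0)\dto N(0,\Omega_{1,1}^{-1}\Omega_{1,2}\Omega_{1,1}^{-1}),
\end{equation}
where $\Omega_{1,1}$ is the limiting information and $\Omega_{1,2}$ is the long run covariance of the score. They take $\tau_0>0$, maximize over a compact set, and require the latent mixing coefficients to satisfy $\sum_h\nu(h)^a<\infty$ for some $a<1$.

We place no restriction on $\rho$ and determine exactly when consistency and \eqref{eq:DH} hold. The main observation is that the first two Hermite coefficients of the score, as a function of $Z_t$, are multiples of the intercept and variance columns of the information matrix. The second coefficient therefore cannot vanish, which leads to the necessary conditions. With stationary regressors, multiplication by the inverse information removes both coefficients from the slopes.

Related cancellations are known for directly observed long memory series. \citet{beran} and \citet{koul} show that M-estimators in Gaussian location and linear models are equivalent to least squares. \citet{bg} show that standardizing a Gaussian sample by its mean and variance removes the first two Hermite terms from goodness-of-fit statistics; this is the closest precedent for Section \ref{sec:long}. \citet{bcc} study composite likelihood for an observed Gaussian process with long memory.

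Section \ref{sec:theory} contains the main theorem. Section \ref{sec:zero} allows the latent variance to approach zero and gives the probability that $\hat\tau=0$. Section \ref{sec:long} treats the coordinates of $\hat\delta$ separately and provides standard errors. Section \ref{sec:disc} concludes, and the proofs are in two appendices.

\section{Asymptotic Theory without Mixing}\label{sec:theory}

Let $\HH=\R^r\times[0,\infty)$. The parameter space $\Theta$ may be any closed subset of $\HH$ that contains a neighbourhood of $\delta_0$ relative to $\HH$, including $\HH$ itself. We take $\hat\delta$ to be a measurable maximizer of $Q_n$ over $\Theta$, and set $|\hat\delta|=\infty$ if there is none. The design is fixed; random designs are covered by conditioning.

\begin{cond}\label{c:design}
$1\le m_t\le M$ and $\sup_nn^{-1}\sum_t|x_t|^4<\infty$. The empirical distribution of $(x_t,m_t)_{t\le n}$ converges weakly to a law $\mu$ for which $\int xx^\T d\mu$ is positive definite.
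\end{cond}

Let $I(x,m)$ be the Fisher information of $\pi_m(\cdot\mid x^\T\beta,\tau)$ at $\delta_0$. Put $I_t=I(x_t,m_t)$ and $\Omega_{1,1}=\int I\,d\mu$.

\begin{cond}\label{c:id}
(a) No $\delta\in\Theta\setminus\{\delta_0\}$ satisfies $\pi_m(\cdot\mid x^\T\beta,\tau)=\pi_m(\cdot\mid x^\T\beta_0,\tau_0)$ $\mu$-almost everywhere.
(b) $\Omega_{1,1}$ is positive definite.
(c) If $\Theta$ is unbounded and $\mu(m=1)=1$, there is no $a\in\R^r$ with $\pi_1(1\mid x^\T\beta_0,\tau_0)=\Phi(x^\T a)$ $\mu$-almost everywhere.
\end{cond}

Part (a) is the identifiability condition of \citet{dh}, part (b) is needed for \eqref{eq:DH} to be meaningful, and part (c) is void for their compact $\Theta$. All three are verified in Section \ref{sec:id}. With a dot denoting differentiation, define
\[
S_n=\dot Q_n(\delta_0),\quad \sigma_n^2=E|S_n|^2,\quad
\bar I_n=\frac1n\sum_{t=1}^nI_t,\quad J_n=n\Var(S_n),\quad
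V_n=\frac1n\bar I_n^{-1}J_n\bar I_n^{-1}.
\]
We measure dependence by
\[
v_k=v_k(n)=\frac1n\sum_{|h|<n}|\rho(h)|^k,
\]
and write $\rho\in\ell^k$ if $\sum_h|\rho(h)|^k<\infty$. The process $\{Z_t\}$ is ergodic if and only if $v_2\to0$, and it is then weakly mixing \citep[Chapter 14]{cfs}.

\begin{thm}[Necessary and sufficient conditions]\label{t:main}
Assume $\tau_0>0$ and Conditions \ref{c:design} and \ref{c:id}, and let $\rho$ be arbitrary.
\begin{enumerate}
\item[(i)] $\hat\delta\to\delta_0$ in probability if and only if $\{Z_t\}$ is ergodic.
\item[(ii)] In that case $\hat\delta-\delta_0=\bar I_n^{-1}S_n+o_p(\sigma_n)=O_p(\sigma_n)$, and this rate is exact. There are constants $c,C>0$ such that, for all large $n$,
\[
P(|\hat\delta-\delta_0|\ge c\sigma_n)\ge c,\qquad cv_2\le\sigma_n^2\le Cv_1 .
\]
\item[(iii)] If $\rho\in\ell^2$, then $V_n^{-1/2}(\hat\delta-\delta_0)$ converges in law to a standard normal vector.
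\item[(iv)] $\sqrt n(\hat\delta-\delta_0)$ is tight if and only if $J_n$ is bounded, and this forces $\rho\in\ell^2$. It converges in law if and only if $\Omega_{1,2}=\lim J_n$ exists, and then \eqref{eq:DH} holds.
\end{enumerate}
\end{thm}

The next condition covers the trends and the stationary ergodic regressors of \citet{dh}, as well as combinations of the two. It does not require mixing of $\{m_t\}$ or exponential moments.

\begin{cond}\label{c:struct}
$x_t=(\chi(t/n),\xi_t)$, where $\chi$ is piecewise continuous on $[0,1]$ with finite one-sided limits and has first coordinate one. The process $\{(\xi_t,m_t)\}$ is stationary, ergodic and independent of $\{Z_t\}$, with $1\le m_t\le M$ and $E|\xi_t|^4<\infty$. The average $\mu$ over $u\in[0,1]$ of the laws of $((\chi(u),\xi_0),m_0)$ has $\int xx^\T d\mu$ positive definite.
\end{cond}

Let $e_1$ and $e_\tau$ be the first and last coordinate vectors of $\R^{r+1}$. Our standard example of long memory is
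\begin{equation}\label{eq:power}
\rho(h)\sim\lambda h^{-D}\quad(h\to\infty),\qquad\lambda>0,\quad0<D<1.
\end{equation}
A fractional ARIMA process with memory parameter $d\in(0,1/2)$ has $D=1-2d$.

\begin{cor}\label{cor:struct}
Assume $\tau_0>0$ and Conditions \ref{c:id} and \ref{c:struct}. For almost every realization of the design, Condition \ref{c:design} and the following statements hold.
\begin{enumerate}
\item[(i)] If $\{Z_t\}$ is ergodic, then $\hat\delta\to\delta_0$ almost surely.
\item[(ii)] If $\rho\in\ell^1$, then \eqref{eq:DH} holds with a nonrandom $\Omega_{1,2}$.
\item[(iii)] Under \eqref{eq:power}, with $a(u)=\Omega_{1,1}^{-1}E\{I((\chi(u),\xi_0),m_0)\}e_1$,
\[
n^{D/2}(\hat\delta-\delta_0)\dto N\Big(0,\ \lambda\tau_0\int_0^1\!\!\int_0^1\frac{a(u)a(v)^\T}{|u-v|^{D}}\,du\,dv\Big).
\]
\end{enumerate}
\end{cor}

The Gaussian orthant formula gives $|\rho(h)|\le2\pi\nu(h)$, so the mixing condition of \citet{dh} implies $\rho\in\ell^1$. Parts (i) and (ii) therefore contain their limit statements. Part (ii) also covers $\rho(h)=(\sin h/h)^2$, for which the process is perfectly predictable and is not strongly mixing. Even $\rho\in\ell^1$ is unnecessary. For example, if $r=1$, $m_t=2$ and $\rho(h)=(-1)^h(1+|h|)^{-3/4}$, the lag $h$ covariance of the score is a fixed matrix times $\rho(h)$, plus $O(\rho(h)^2)$. Hence $J_n$ converges and \eqref{eq:DH} holds.

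\subsection{Checking identifiability}\label{sec:id}

For binary data the marginal model coincides with logistic regression with normal Berkson error. That four collinear points give part (a) of Condition \ref{c:id} is due to \citet{shklyar}, as are the curvature properties on which the following lemma rests.

\begin{lem}\label{l:id}
Let $\tau_0\ge0$ and assume Condition \ref{c:design}. Then Condition \ref{c:id} holds with $\Theta=\HH$ if either $\mu(m\ge2)>0$, or the support of $x$ under $\mu$ contains four collinear points with distinct values of $x^\T\beta_0$. For binary data in general, Condition \ref{c:design} and part (a) do not imply part (b).
\end{lem}

The last sentence explains why we assume (b), which \citet{dh} deduce from full rank of the regressors.

\section{Marginal Estimates near Zero Latent Variance}\label{sec:zero}

When $\hat\tau=0$ the estimator reduces to the GLM estimator. \citet{dh} find that this happens often for binary data, and suggest a normal approximation to its probability. The next theorem justifies that approximation when the probability does not tend to zero. It extends the boundary theory of \citet{moran} for independent data.

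Let the data be generated by $\delta_n=(\beta_n,\tau_n)\in\HH$, with $\rho$ fixed, and evaluate $S_n,\sigma_n,I_t,J_n,V_n$ at $\delta_n$. Let $\Pi_n$ be the projection onto $\HH$ in the norm $(a^\T\bar I_na)^{1/2}$.

\begin{thm}[Approximation up to the boundary]\label{t:zero}
Let $\delta_n\to\delta_0$, where $\tau_0\ge0$. Assume $\rho\in\ell^2$ and Conditions \ref{c:design} and \ref{c:id}, and put $\Delta_n=\bar I_n^{-1}S_n$. Then $V_n^{-1/2}\Delta_n$ is asymptotically standard normal, and
\[
\hat\delta=\Pi_n(\delta_n+\Delta_n)+o_p(n^{-1/2}),\qquad
P(\hat\tau=0)=\Phi\big(-\tau_n/(e_\tau^\T V_ne_\tau)^{1/2}\big)+o(1).
\]
If $\tau_n=O(n^{-1/2})$, then $nV_n\to\Omega_{1,1}^{-1}$, which does not depend on $\rho$.
\end{thm}

\section{Marginal Estimates under Long Memory}\label{sec:long}

The rate in Theorem \ref{t:main} is that of the slowest coordinate. With stationary regressors the other coordinates can converge much faster. In this section probabilities are averaged over the design.

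\begin{cond}\label{c:stat}
Condition \ref{c:struct} holds with $\chi\equiv1$, all moments of $\xi_t$ are finite, and $\{(\xi_t,m_t)\}$ is strongly mixing with coefficients satisfying $\sum_h\nu_\xi(h)^{1/4}<\infty$.
\end{cond}

\subsection{Expansion in the latent sample moments}

Let $\bar\alpha=n^{-1}\sum_t\alpha_t$ and $\kappa_{k,n}=n^{-1}\sum_t(\alpha_t-\bar\alpha)^k$. Define
\begin{gather*}
\delta_n^*=\delta_0+\bar\alpha e_1+(\kappa_{2,n}-\tau_0)e_\tau,\qquad
u_t=\Omega_{1,1}^{-1}\dot l_t(\delta_0)-\alpha_te_1-(\alpha_t^2-\tau_0)e_\tau,\\
\gamma=\tfrac16\tau_0^{-3/2}\,\Omega_{1,1}^{-1}E\{\dot l_t(\delta_0)(Z_t^3-3Z_t)\}.
\end{gather*}

\begin{thm}[Coordinatewise behaviour]\label{t:long}
Assume $\tau_0>0$ and Conditions \ref{c:id} and \ref{c:stat}, and let $\{Z_t\}$ be ergodic.
\begin{enumerate}
\item[(i)] $\hat\delta=\delta_n^*+\gamma\kappa_{3,n}+O_p(v_4^{1/2})$, and $\kappa_{3,n}=O_p(v_3^{1/2})$.
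\item[(ii)] If $\rho\in\ell^3$, then $\sqrt n(\hat\delta-\delta_n^*)\dto N(0,\Sigma)$, where $\Sigma=\sum_h\Cov(u_0,u_h)$ is positive definite. In particular, the slope estimates are root-$n$ normal about their true values.
\item[(iii)] If $\rho\in\ell^2$, then $\sqrt n(\hat\delta-\delta_0-\bar\alpha e_1)\dto N(0,\Sigma')$, where $\Sigma'=\Sigma+2\tau_0^2\sum_h\rho(h)^2e_\tau e_\tau^\T$.
\end{enumerate}
\end{thm}

Under \eqref{eq:power} the intercept has rate $n^{-D/2}$. The variance has rate $n^{-1/2}$ for $D>1/2$, and the slopes have that rate for $D>1/3$. These thresholds are sharp.

\begin{cor}\label{cor:power}
Assume the conditions of Theorem \ref{t:long} and \eqref{eq:power}.
\begin{enumerate}
\item[(i)] If $D=1/2$, then $(n/\log n)^{1/2}(\hat\tau-\tau_0)\dto N(0,4\lambda^2\tau_0^2)$.
\item[(ii)] If $D<1/2$, then
\[
n^D(\hat\tau-\tau_0)\dto\lambda\tau_0\Big\{\sum_{j\ge1}\omega_j(N_j^2-1)-\frac2{(1-D)(2-D)}\Big\}.
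\]
Here the $N_j$ are independent standard normal variables and the $\omega_j$ are the eigenvalues of $\mathcal{PKP}$, where $\mathcal K$ has kernel $|u-v|^{-D}$ on $L^2[0,1]$ and $\mathcal P$ projects onto the functions with integral zero.
\item[(iii)] If $D<1/3$ and $2\le j\le r$, then $\hat\beta_j-\beta_{0,j}=O_p(n^{-3D/2})$. The error is not $o_p(n^{-3D/2})$ if $\gamma_j\ne0$, and this occurs for some independent and identically distributed designs.
\end{enumerate}
\end{cor}

The law in (ii) is the Rosenblatt type limit of a sample variance; see \citet{taqqu} and \citet{hosking}. Its mean is negative, so it is not symmetric. If the conclusion of Theorem \ref{t:main}(iii) held for almost every design, this limit would be symmetric. That result therefore does not extend to any $D<1/2$.

\subsection{Estimation of standard errors}

The subsampling covariance estimator of \citet{dh}, with block length $k=k_n$, is
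\[
\hat W_n=\frac1{n-k+1}\sum_{i=1}^{n-k+1}\hat B_i\hat B_i^\T,\qquad
\hat B_i=\hat\Gamma^{-1}\frac1{\sqrt k}\sum_{t=i}^{i+k-1}\dot l_t(\hat\delta),\qquad
\hat\Gamma=\frac1n\sum_{t=1}^n\dot l_t(\hat\delta)\dot l_t(\hat\delta)^\T .
\]
They take $k_n$ of order $n^{1/3}$. For the root-$n$ coordinates, this choice needs no adjustment for long memory.

\begin{thm}[Subsampling under long memory]\label{t:sub}
Assume the conditions of Theorem \ref{t:long}, and let $k_n\to\infty$ with $k_n=O(n^{1/3})$. If $\rho\in\ell^3$, the submatrix of $\hat W_n$ for the slopes converges in probability to that of $\Sigma$. If $\rho\in\ell^2$, the submatrix for the slopes and $\tau$ converges in probability to that of $\Sigma'$.
\end{thm}

\section{Discussion}\label{sec:disc}

Mixing of the latent process is not needed for marginal estimation. Ergodicity characterizes consistency, and existence of $\Omega_{1,2}$ characterizes \eqref{eq:DH}. For a fractional ARIMA latent process and a design satisfying Condition \ref{c:stat}, the existing confidence intervals remain asymptotically valid for $\tau$ when $d<1/4$, and for the slopes when $d<1/3$.

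Our proofs use joint Gaussianity of the latent process throughout. We have not constructed standard errors for the intercept or for trend coefficients under long memory. The results are asymptotic, and do not remove the near singularity of $\Omega_{1,1}$ that \citet{dh} observe for binary series.

\section{Appendix A: Lemmas}

Constants $c,C>0$ do not depend on $n$, and $\|\cdot\|_p$ is the $L^p$ norm. Every derivative of $\log p_m(y\mid w)$ in $w$ is bounded, so $|\partial_w^kp_m|\le C_kp_m$. Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
\partial_\tau\pi_m=\tfrac12\partial_\eta^2\pi_m\quad\text{on }\R\times[0,\infty),
\end{equation}
with one-sided derivatives at $\tau=0$. Hence $|\partial_\eta^j\partial_\tau^k\pi_m|\le C_{jk}\pi_m$, and every derivative of $\log\pi_m$ is bounded. Since $|x_t|\ge1$, for all $\delta\in\HH$ we have
\begin{equation}\label{eq:deriv}
|l_t(\delta)|\le C(1+|\delta|)|x_t|,\qquad|\partial_\delta^kl_t(\delta)|\le C_k|x_t|^k\quad(k\ge1).
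\end{equation}
Condition \ref{c:design} and uniform integrability now give $\bar I_n\to\Omega_{1,1}$. This remains true under $\delta_n\to\delta_0$, since replacing $\delta_n$ by $\delta_0$ changes $I_t$ by at most $C|x_t|^3|\delta_n-\delta_0|$.

For $j<k$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
n^{-1}\le v_k\le v_j\le2v_k^{j/k},\qquad\text{and}\qquad v_j=o(n^{-j/k})\ \text{ if }\rho\in\ell^k.
\end{equation}
For the last statement, apply the inequality after removing a large fixed number of lags.

\begin{proof}[Proof of Lemma \ref{l:id}]
Put $F_\tau(\eta)=\pi_1(1\mid\eta,\tau)$, $f_\tau=F_\tau'$ and $\psi_\tau=-f_\tau'/f_\tau$, where primes refer to $\eta$. These functions are real analytic and $\psi_\tau$ is odd. Since $f_\tau=\pi_2(1\mid\cdot,\tau)/2$, the function $\psi$ and all its derivatives are bounded.

\emph{Curvature.} For completeness we rederive the curvature properties of \citet{shklyar}, using a maximum principle in the manner of \citet{en}. By \eqref{eq:heat}, $\partial_\tau\psi=\psi''/2-\psi\psi'$. Thus $w=\psi''$ solves
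\[
\partial_\tau w=\tfrac12w''-\psi w'-3\psi'w,\qquad w_\tau(0)=0.
\]
Also $w_0<0$ on $(0,\infty)$, because $\psi_0(\eta)=\tanh(\eta/2)$. Let $dX_s=-\psi_{\tau-s}(X_s)ds+dB_s$, where $B$ is Brownian motion and $X_0=\eta>0$. It\^o's formula, stopped when $X$ reaches zero, gives
\[
w_\tau(\eta)=E\Big[w_0(X_\tau)\exp\Big\{-3\int_0^\tau\psi'_{\tau-s}(X_s)ds\Big\};\ \min_{s\le\tau}X_s>0\Big]<0.
\]
The event has positive probability because the drift is bounded. So $\psi_\tau$ is strictly concave on $(0,\infty)$. Being bounded and odd, it satisfies $\psi_\tau'>0$ everywhere.

The map $T_\tau=F_\tau^{-1}\circ F_{\tau_0}$ is odd and increasing, and $\partial_\tau T_\tau=\psi_\tau(T_\tau)/2$. Consequently
\begin{equation}\label{eq:flow}
\log T_\tau'=\frac12\int_{\tau_0}^\tau\psi_s'(T_s)\,ds,\qquad
\frac{T_\tau''}{T_\tau'}=\frac12\int_{\tau_0}^\tau\psi_s''(T_s)T_s'\,ds.
\end{equation}
For $\tau\ne\tau_0$ it follows that $T_\tau''$ vanishes only at zero. The same holds for $T_\infty=\Phi^{-1}\circ F_{\tau_0}$. Indeed $T_\infty=G\circ T_{\tau_0+1}$, where
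\[
G=\Phi^{-1}\circ F_{\tau_0+1}=\lim_{\tau\to\infty}\tau^{-1/2}F_\tau^{-1}\circ F_{\tau_0+1}
\]
is concave on $(0,\infty)$ and has $G'>0$.

\emph{The case $\mu(m\ge2)>0$.} For $m\ge2$, the first two factorial moments of $\pi_m$ are $mF_\tau$ and $m(m-1)(F_\tau-f_\tau)$. Equality of the laws thus gives $T_\tau'(x^\T\beta_0)=1$ at some $x$, and $\tau=\tau_0$ by \eqref{eq:flow}. Then $x^\T\beta=x^\T\beta_0$ almost everywhere, so $\beta=\beta_0$.

A null vector $(a,a_\tau)$ of $\Omega_{1,1}$ satisfies $(x^\T a)\partial_\eta\pi_m+a_\tau\partial_\tau\pi_m=0$ almost everywhere. Where $m\ge2$ this gives
\[
(x^\T a)f+a_\tau f'/2=0,\qquad(x^\T a)f'+a_\tau f''/2=0.
\]
Since $ff''-f'^2=-f^2\psi'\ne0$, we get $a_\tau=0$, and then $a=0$. Part (c) is void.

\emph{The binary case.} If any part of Condition \ref{c:id} fails, then $G(x^\T\beta_0)=x^\T a$ on the support for some $a$, where $G=\psi_{\tau_0}$ or $G=T_\tau$ with $\tau\in[0,\infty]\setminus\{\tau_0\}$. On the given line, $G$ then agrees with an affine function at four points. By Rolle's theorem $G''$ has two zeros, a contradiction.

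\emph{The last assertion.} Take $m_t=1$, $\beta_0=(0,1,0)$ and $x_t=(1,u,\psi_{\tau_0}(u))$ with $u=t/n$. Condition \ref{c:design} holds. Part (b) fails because the scores for $\beta_3$ and $\tau$ are proportional. If $\delta$ gives the same laws as $\delta_0$, analyticity implies $T_\tau(u)=\beta_1+\beta_2u+\beta_3\psi_{\tau_0}(u)$ on $\R$. As $u\to\infty$ we have $1-F_\tau(u)=e^{-u+\tau/2}-e^{-2u+2\tau}+O(e^{-3u})$, with the corresponding expansions for the derivatives. With $z=e^{-u+\tau_0/2}$, these give
\[
\psi_{\tau_0}(u)=1-2e^{\tau_0}z+O(z^2),\qquad
T_\tau(u)=u+\tfrac12(\tau-\tau_0)-(e^\tau-e^{\tau_0})z+O(z^2).
\]
Oddness gives $\beta_1=0$. Comparing terms gives $\beta_2=1$, $\beta_3=(\tau-\tau_0)/2$ and $e^{\tau-\tau_0}-1=\tau-\tau_0$. Hence $\delta=\delta_0$, and (a) holds.
\end{proof}

Let $H_k$ be the monic Hermite polynomials. If $q$ is a function of $Y_t$ and $(\beta,\tau)$ generates the data, integration by parts gives
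\begin{equation}\label{eq:coef}
E\{q(Y_t)H_k(Z_t)\}=\tau^{k/2}\sum_yq(y)\,\partial_\eta^k\pi_{m_t}(y\mid x_t^\T\beta,\tau).
\end{equation}
Differentiation in $\eta$ is differentiation in the intercept. So, by \eqref{eq:heat}, the score at the true parameter satisfies
\begin{equation}\label{eq:key}
E\{\dot l_tH_1(Z_t)\}=\tau^{1/2}I_te_1,\qquad E\{\dot l_tH_2(Z_t)\}=2\tau I_te_\tau.
\end{equation}

\begin{lem}\label{l:herm}
Let $q_t$ be a square integrable function of $(Y_t,Z_t)$, and let $q_t^{(j)}$ be its residual after projection on $H_0(Z_t),\ldots,H_{j-1}(Z_t)$. Then
\[
E\Big|\frac1n\sum_tq_t^{(j)}\Big|^2\le v_j\,\frac1n\sum_tE|q_t|^2.
\]
\end{lem}

\begin{proof}
For $s\ne t$, conditional independence allows us to replace $q_s^{(j)}$ and $q_t^{(j)}$ in their covariance by their conditional means given $Z$. These have Hermite rank at least $j$. Now $E\{H_k(Z_s)H_{k'}(Z_t)\}$ equals $k!\rho(t-s)^k$ if $k=k'$ and is zero otherwise. The covariance is therefore at most $|\rho(t-s)|^j(E|q_s|^2+E|q_t|^2)/2$ in modulus. This bound also holds for $s=t$. Sum over $s$ and $t$.
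\end{proof}

The next two proofs share some notation. For a unit vector $a$, put $g_t(Z_t)=E(a^\T\dot l_t\mid Z_t)$ and $\epsilon_t=a^\T\dot l_t-g_t(Z_t)$, so that
\[
\sqrt n\,a^\T S_n=F_n+E_n,\qquad F_n=n^{-1/2}\sum_tg_t(Z_t),\qquad E_n=n^{-1/2}\sum_t\epsilon_t.
\]
Each of $|\epsilon_t|,|g_t|,|g_t'|,|g_t''|$ is at most $C|x_t|$. Write $(Z_1,\ldots,Z_n)^\T=R^{1/2}W$, where $R$ is the correlation matrix and $W$ is standard normal, and regard $F_n$ as a function of $W$. With $|\cdot|$ the Frobenius norm,
\begin{equation}\label{eq:hess}
\nabla^2F_n=n^{-1/2}R^{1/2}\mathrm{diag}(g_t'')R^{1/2},\qquad
|\nabla^2F_n|^2=\frac1n\sum_{s,t}g_s''g_t''\rho(t-s)^2\le v_2\sum_t(g_t'')^2.
\end{equation}

A vector valued function $G(W)$ with bounded derivative satisfies $\|G-EG\|_4\le C\|\nabla G\|_4$. To see this, put $U=|G-EG|^2$ and $A=\|\nabla G\|_4^2$. The Gaussian Poincar\'e inequality gives $EU\le A$ and $\Var(U)\le4A\|U\|_2$, whence $\|U\|_2\le5A$. We apply this twice, much as \citet{nn} use Meyer's inequalities. Since $|E\nabla F_n|=|E(F_nW)|\le\|F_n\|_2$, we obtain
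\begin{equation}\label{eq:L4}
c\|F_n\|_4\le\|\nabla F_n\|_4\le\|F_n\|_2+C(nv_2)^{1/2}.
\end{equation}

\begin{lem}\label{l:two}
Under the assumptions of Theorem \ref{t:main}, for all large $n$,
\[
cv_2\le\sigma_n^2\le Cv_1,\qquad P(|S_n|\ge\sigma_n/2)\ge c.
\]
\end{lem}

\begin{proof}
The upper bound is Lemma \ref{l:herm} with $j=1$. Put $w_t=e_\tau^\T I_te_\tau\ge0$. By \eqref{eq:key}, the projection of $e_\tau^\T S_n$ on the second Wiener chaos of $Z$ is $\tau_0n^{-1}\sum_tw_tH_2(Z_t)$. Hence
\[
\sigma_n^2\ge2\tau_0^2n^{-2}\sum_{s,t}w_sw_t\rho(t-s)^2.
\]
Let $B_n=\sum_{s,t\le n}\rho(t-s)^2=\frac12\Var\sum_{t\le n}H_2(Z_t)$. Counting lags and using Minkowski's inequality gives $n^2v_2\le B_{2n}\le4B_n$.

The sequence $K(h)=(1-|h|/n)_+\rho(h)^2$ is a product of nonnegative definite sequences. Its Fourier series $\hat K$ is therefore nonnegative, and $\hat K(0)=B_n/n$. Fourier inversion modulo $2n$ gives
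\[
\sum_{s,t}w_sw_t\rho(t-s)^2\ge\sum_{s,t}w_sw_tK(t-s)
=\frac1{2n}\sum_{j=0}^{2n-1}\hat K\Big(\frac{\pi j}n\Big)\Big|\sum_tw_te^{i\pi jt/n}\Big|^2
\ge\frac{v_2}8\Big(\sum_tw_t\Big)^2,
\]
where the last step keeps only $j=0$. Since $n^{-1}\sum_tw_t\to e_\tau^\T\Omega_{1,1}e_\tau>0$, the lower bound follows.

Given $Z$, the $\epsilon_t$ are independent and centred, so $\|E_n\|_4\le C\le C(nv_2)^{1/2}$. Together with \eqref{eq:L4} and the lower bound, this gives $E|S_n|^4\le C\sigma_n^4$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\begin{lem}\label{l:clt}
Under the assumptions of Theorem \ref{t:zero}, the eigenvalues of $J_n$ are eventually bounded away from zero, and $J_n^{-1/2}\sqrt nS_n$ is asymptotically standard normal.
\end{lem}

\begin{proof}
Let $a=a_n$ be any sequence of unit vectors, and put $\Psi_n=\Var(E_n\mid Z)$. Then $a^\T J_na=\Var(F_n)+E\Psi_n$. As for $\bar I_n$, we have $E\Psi_n=a^\T\Omega_0a+o(1)$, where $\Omega_0=\int E\Var(\dot l\mid Z_0)\,d\mu$ is evaluated at $\delta_0$.

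The matrix $\Omega_0$ is positive definite. Indeed $p_m$ has full support, so a null vector gives a linear combination of the scores that is constant in $y$, $\mu$-almost everywhere. That combination has mean zero and hence vanishes, contrary to Condition \ref{c:id}(b). This proves the first assertion.

As in \citet{ddw}, we treat $E_n$ conditionally. Lindeberg's replacement argument gives
\[
|E(e^{i\theta E_n}\mid Z)-e^{-\theta^2\Psi_n/2}|\le C|\theta|^3n^{-3/2}\sum_t|x_t|^3\to0.
\]
Also $\Var(\Psi_n)\le Cv_1\to0$ by Lemma \ref{l:herm}. Thus, uniformly for bounded $\theta$,
\begin{equation}\label{eq:cf}
Ee^{i\theta(F_n+E_n)}=e^{-\theta^2E\Psi_n/2}Ee^{i\theta F_n}+o(1).
\end{equation}

For $F_n$ we use the second order Poincar\'e inequality of \citet[Theorem 2.2]{chat}, which \citet{npr} applied to subordinated Gaussian processes. It states that if $F(W)$ is twice continuously differentiable and has a finite fourth moment, its total variation distance from the normal law with the same mean and variance is at most
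\begin{equation}\label{eq:chat}
2\sqrt5\,\|\nabla F\|_4\,\big\||\nabla^2F|_{\mathrm{op}}\big\|_4\big/\Var(F).
\end{equation}
Split the diagonal matrix in \eqref{eq:hess} according to whether $|x_t|\le L$. Use $|R|_{\mathrm{op}}\le nv_1$ for the first part and the Frobenius bound for the second. This gives
\[
|\nabla^2F_n|_{\mathrm{op}}\le CL\sqrt n\,v_1+C\Big(v_2\sum_{t:|x_t|>L}|x_t|^2\Big)^{1/2}\le CL\sqrt n\,v_1+C/L.
\]
By \eqref{eq:holder}, $\sqrt n\,v_1\to0$. Since $L$ is arbitrary, the operator norm tends to zero uniformly in $W$. By \eqref{eq:L4}, the bound \eqref{eq:chat} tends to zero along any subsequence on which $\Var(F_n)$ is bounded away from zero. Along a subsequence on which $\Var(F_n)\to0$, the term $F_n$ is negligible. In either case $Ee^{i\theta F_n}=e^{-\theta^2\Var(F_n)/2}+o(1)$ uniformly for bounded $\theta$.

With \eqref{eq:cf}, this shows that $\sqrt n\,a_n^\T S_n/(a_n^\T J_na_n)^{1/2}\dto N(0,1)$. Take $a_n$ proportional to $J_n^{-1/2}z$ for fixed $z$ and apply the Cram\'er--Wold device.
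\end{proof}

\begin{lem}\label{l:cons}
Assume Conditions \ref{c:design} and \ref{c:id} and $v_2\to0$. If the data are generated by $\delta_n\to\delta_0$, where $\tau_0\ge0$, then $\hat\delta\to\delta_0$ in probability.
\end{lem}

\begin{proof}
If $q(y,x,m)$ is Lipschitz in $x$, then Condition \ref{c:design}, Lemma \ref{l:herm} and \eqref{eq:holder} give
\begin{equation}\label{eq:lln}
\frac1n\sum_tq(Y_t,x_t,m_t)\to P_0q:=\int\sum_yq(y,x,m)\pi_m(y\mid x^\T\beta_0,\tau_0)\,d\mu
\end{equation}
in probability. We combine this with the compactification argument of \citet{wald}.

Map $\delta$ to the unit vector $\theta=(a,s_1,s_2)$ proportional to $(\beta,\tau^{1/2},1)$. Let $\theta_0$ be the image of $\delta_0$, and let $\bar\Theta$ be the compact closure of the image of $\Theta$. With $L_i$ independent standard logistic variables, independent of $Z_0$, put
\[
\bar l(y,x,m;\theta)=\log P\Big(\sum_{i=1}^m1\{x^\T a+s_1Z_0+s_2L_i>0\}=y\Big),
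\]
except that $\bar l=0$ on the closed set where $x^\T a=s_1=s_2=0$. Off that set $\bar l$ is continuous in $(x,\theta)$, with values in $[-\infty,0]$. It is therefore upper semicontinuous everywhere. For $s_2>0$ it equals $\log\pi_m(y\mid x^\T\beta,\tau)$.

We claim that $P_0\bar l(\cdot\,;\theta)<P_0\bar l(\cdot\,;\theta_0)$ for every $\theta\in\bar\Theta\setminus\{\theta_0\}$. For $s_2>0$ this follows from the Kullback--Leibler inequality and Condition \ref{c:id}(a). For $s_2=0<s_1$, the law is carried by $\{0,m\}$ and has mass $\Phi(x^\T a/s_1)$ at $m$. It differs from the true law on a set of positive measure, either because $\mu(m\ge2)>0$ or by Condition \ref{c:id}(c). For $s_1=s_2=0$, the law is degenerate on $\{x^\T a\ne0\}$. That set has positive measure, so $P_0\bar l=-\infty$.

A nonpositive upper semicontinuous function is a decreasing limit of bounded Lipschitz functions. Apply this to $\bar l$ as a function of $(x,\theta)$ and use monotone convergence. For each $\theta\ne\theta_0$ we obtain a bounded Lipschitz $q(y,x,m)$ that dominates $\bar l(\cdot\,;\theta')$ for all $\theta'$ near $\theta$ and satisfies $P_0q<P_0\bar l(\cdot\,;\theta_0)$.

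Finitely many such neighbourhoods cover the complement in $\bar\Theta$ of a given small open neighbourhood of $\theta_0$. By \eqref{eq:lln}, with probability tending to one the supremum of $Q_n$ on this complement is less than $Q_n(\delta_0)$. On that event a maximizer exists and lies in the given neighbourhood.
\end{proof}

\section{Appendix B: Theorems and Corollaries}

We begin with an expansion that serves for both Theorems \ref{t:main} and \ref{t:zero}. Assume the hypotheses of Lemma \ref{l:cons}. Lemma \ref{l:herm} and \eqref{eq:deriv} give $\sigma_n^2\le Cv_1$ and $\ddot Q_n(\delta_n)=-\bar I_n+O_p(v_1^{1/2})$. The third derivatives of $Q_n$ are uniformly bounded. Hence, with $\Delta_n=\bar I_n^{-1}S_n$,
\[
\dot Q_n(\hat\delta)=\bar I_n(\delta_n+\Delta_n+r_n-\hat\delta),\qquad
|r_n|\le\{O_p(v_1^{1/2})+C|\hat\delta-\delta_n|\}\,|\hat\delta-\delta_n|.
\]
With probability tending to one, $\hat\delta$ is a local maximizer over $\HH$. Then $\dot Q_n(\hat\delta)^\T(\delta-\hat\delta)\le0$ for all $\delta\in\HH$, which says exactly that
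\begin{equation}\label{eq:proj}
\hat\delta=\Pi_n(\delta_n+\Delta_n+r_n).
\end{equation}
The projection is nonexpansive in its own norm and fixes $\delta_n$, so $|\hat\delta-\delta_n|\le C(|\Delta_n|+|r_n|)$. By consistency, $|r_n|=o_p(1)|\hat\delta-\delta_n|$. It follows that
\begin{equation}\label{eq:rem}
\hat\delta-\delta_n=O_p(\sigma_n),\qquad r_n=O_p(v_1^{1/2}\sigma_n)=O_p(v_1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
Choose a ball about $\delta_0$ in the interior of $\Theta$. If $\hat\delta$ lies in it, then $\dot Q_n(\hat\delta)=0$, and \eqref{eq:deriv} gives $|S_n|\le C|\hat\delta-\delta_0|$. If it does not, the same inequality holds with a larger constant, because $|S_n|\le C$. By Lemma \ref{l:two}, the inequalities displayed in (ii) therefore hold for every $\rho$, ergodic or not.

Consistency thus forces $\sigma_n\to0$, and so $v_2\to0$. Lemma \ref{l:cons} gives the converse, which proves (i).

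In the ergodic case $\hat\tau>0$ with probability tending to one. Then \eqref{eq:proj} reads $\hat\delta-\delta_0=\Delta_n+r_n$, and \eqref{eq:rem} completes the proof of (ii).

If $\rho\in\ell^2$, then $r_n=o_p(n^{-1/2})$ by \eqref{eq:holder}. By Lemma \ref{l:clt}, $|V_n^{-1/2}|=O(n^{1/2})$. Moreover $V_n^{-1/2}\Delta_n$ is a nonrandom orthogonal transformation of $J_n^{-1/2}\sqrt nS_n$, and so is asymptotically standard normal. This proves (iii).

For (iv), note that $n\sigma_n^2=\mathrm{tr}\,J_n$. Tightness forces this to be bounded, by the first inequality in (ii). Conversely, if it is bounded then so is $nv_2$. Thus $\rho\in\ell^2$, and (ii) gives tightness. In that case (iii) shows that, along any subsequence with $J_n\to J$, the limit law is $N(0,\Omega_{1,1}^{-1}J\Omega_{1,1}^{-1})$. This law determines $J$. The whole sequence therefore converges in law if and only if $J_n$ converges.
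\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:struct}]
Let $\{\zeta_t\}$ be stationary and ergodic. Suppose that $G(z,\zeta_0)$ is integrable, and is Lipschitz in $z$ on bounded sets with an integrable constant. Approximate $\chi$ uniformly by step functions and apply the ergodic theorem on each step. For $0\le u\le1$ this gives, almost surely,
\begin{equation}\label{eq:erg}
\frac1n\sum_{t\le nu}G(\chi(t/n),\zeta_t)\to\int_0^uEG(\chi(v),\zeta_0)\,dv.
\end{equation}
In particular Condition \ref{c:design} holds.

(i) It suffices to show that \eqref{eq:lln} holds almost surely. Since $\{Z_t\}$ is weakly mixing, $\{(\xi_t,m_t,Z_t)\}$ is ergodic. So \eqref{eq:erg} applies to the conditional means of $q(Y_t,x_t,m_t)$ given the design and $Z$. The deviations from these means are conditionally independent and bounded by $C|x_t|$. Their average tends to zero almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma.

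(ii) Write $J_n=\sum_{|h|<n}n^{-1}\sum_t\Cov(\dot l_t,\dot l_{t+h})$, conditionally on the design. As in Lemma \ref{l:herm}, the lag $h$ term is at most $C|\rho(h)|$ in norm. For fixed $h$ we may replace $\chi((t+h)/n)$ by $\chi(t/n)$, by the Cauchy--Schwarz inequality, since the mean square difference tends to zero. The lag $h$ term then has a nonrandom limit by \eqref{eq:erg}. Dominated convergence and Theorem \ref{t:main}(iv) give the result.

(iii) Here $v_1=O(n^{-D})$ and $v_2=o(n^{-D})$. By \eqref{eq:key} and Lemma \ref{l:herm},
\[
S_n=\frac1n\sum_tI_te_1\alpha_t+o_p(n^{-D/2}).
\]
The leading term is Gaussian. Its covariance, multiplied by $n^D$, is $\tau_0n^{D-2}\sum_{s,t}I_se_1e_1^\T I_t\rho(t-s)$. The terms with $|t-s|\le\varepsilon n$ contribute $O(\varepsilon^{1-D})$. For the other terms, $n^D\rho(t-s)-\lambda|t/n-s/n|^{-D}\to0$ uniformly. By \eqref{eq:erg}, the vector measures with masses $I_te_1/n$ at the points $t/n$ converge weakly to $\Omega_{1,1}a(u)\,du$, and their total variations are bounded. Let $n\to\infty$ and then $\varepsilon\to0$, and apply Theorem \ref{t:main}(ii).
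\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Normality follows from Lemma \ref{l:clt}. Since $r_n=o_p(n^{-1/2})$, the expansion follows from \eqref{eq:proj}. That identity also gives $\hat\tau=\max\{0,\tau_n+e_\tau^\T(\Delta_n+r_n)\}$ with probability tending to one. Since $e_\tau^\T V_ne_\tau\ge c/n$, the variable $e_\tau^\T(\Delta_n+r_n)/(e_\tau^\T V_ne_\tau)^{1/2}$ is asymptotically standard normal. Its distribution function converges uniformly, which gives the formula for $P(\hat\tau=0)$.

Finally, $|g_t'|\le C\tau_n^{1/2}|x_t|$, so $\Var\,g_t(Z_t)\le C\tau_n|x_t|^2$. Bounding the covariances with $s\ne t$ as in Lemma \ref{l:herm} gives $|J_n-\bar I_n|\le C\tau_nnv_1$. By \eqref{eq:holder}, this tends to zero if $\tau_n=O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:long}]
We first separate the design from the latent process, then expand the score about $\delta_n^*$, and finally derive the limit laws.

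\emph{Separation.} Generate $Y_t$ from $(x_t,m_t,Z_t)$ and an auxiliary sequence of independent uniform variables $\upsilon_t$. Let $\mathcal F_t$ be generated by the whole process $Z$ and by $(x_s,m_s,\upsilon_s)_{s\le t}$. Let $q_t=q(Y_t,x_t,m_t)$ have polynomial growth in $x_t$, and put $\zeta_t=q_t-E(q_t\mid Z)$.

Lemma 2.1 of \citet{mcleish} states that $\|E(X\mid\mathcal F)-EX\|_2\le5\nu^{1/4}\|X\|_4$, where $\nu$ is the strong mixing coefficient between $X$ and $\mathcal F$. Applied conditionally on $Z$, it gives $\|E(\zeta_h\mid\mathcal F_0)\|_2\le C\nu_\xi(h)^{1/4}$. Hence $\Xi_t=\sum_{h\ge1}E(\zeta_{t+h}\mid\mathcal F_t)$ converges in $L^2$, and we have the decomposition of \citet{gordin},
\begin{equation}\label{eq:gordin}
\zeta_t=d_t+\Xi_{t-1}-\Xi_t,
\end{equation}
in which the $d_t$ are stationary, ergodic, square integrable martingale differences. In particular $n^{-1}\sum_t\zeta_t=O_p(n^{-1/2})$. Define
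\[
A_k=\frac{\tau_0^{k/2}}n\sum_tH_k(Z_t),\qquad
c_k[q]=\int\sum_yq(y,x,m)\,\partial_\eta^k\pi_m(y\mid x^\T\beta_0,\tau_0)\,d\mu.
\]
Applying \eqref{eq:coef} and Lemma \ref{l:herm} to $E(q_t\mid Z)$, we find for every $j\ge1$ that
\begin{equation}\label{eq:red}
\frac1n\sum_tq_t=\sum_{k<j}c_k[q]\frac{A_k}{k!}+O_p(v_j^{1/2}).
\end{equation}

\emph{Expansion.} Put $\varepsilon=v_3^{1/6}$, which tends to zero. Lemma \ref{l:herm} and \eqref{eq:holder} give $A_k=O_p(v_k^{1/2})=O_p(\varepsilon^k)$ for $k=1,2,3$. Direct calculation gives
\[
\bar\alpha=A_1,\qquad\kappa_{2,n}=\tau_0+A_2-A_1^2,\qquad\kappa_{3,n}=A_3-\Lambda_n,\qquad\Lambda_n=3A_1A_2-2A_1^3.
\]
Thus $\kappa_{3,n}=O_p(\varepsilon^3)$ and $\delta_n^*-\delta_0=O_p(\varepsilon)$. Let $c_k(\delta)$ denote $c_k[q]$ when $q$ is the score at $\delta$, and set
\[
K_n(\delta)=\dot Q_n(\delta)-\sum_{k\le2}c_k(\delta)A_k/k!.
\]
By \eqref{eq:red}, $K_n$ and its first three derivatives at $\delta_0$ are $O_p(\varepsilon^3)$. By \eqref{eq:deriv}, its fourth derivatives are $O_p(1)$ uniformly on $\HH$. Hence $K_n(\delta_n^*)=K_n(\delta_0)+O_p(\varepsilon^4)$.

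Taylor's formula and \eqref{eq:heat} give, uniformly in $(y,m,\eta)$,
\[
\pi_m(y\mid\eta+\bar\alpha,\kappa_{2,n})
=\Big(1+A_1\partial_\eta+\frac{A_2}2\partial_\eta^2+\frac{\Lambda_n}6\partial_\eta^3\Big)\pi_m(y\mid\eta,\tau_0)+O_p(\varepsilon^4).
\]
Put $\eta=x^\T\beta_0$, multiply by the score at $\delta_n^*$, sum over $y$ and integrate against $\mu$. The left side becomes zero, because a score has mean zero under its own parameter. Since $c_3$ is Lipschitz, we obtain $\sum_{k\le2}c_k(\delta_n^*)A_k/k!=-c_3(\delta_0)\Lambda_n/6+O_p(\varepsilon^4)$. Therefore
\[
\dot Q_n(\delta_n^*)=K_n(\delta_0)-c_3(\delta_0)\Lambda_n/6+O_p(\varepsilon^4)=O_p(\varepsilon^3).
\]

The estimator is consistent by Corollary \ref{cor:struct}. Also $\ddot Q_n(\delta_0)=-\Omega_{1,1}+O_p(\varepsilon)$ by \eqref{eq:red}, and $\ddot Q_n$ has Lipschitz constant $O_p(1)$. Expanding $\dot Q_n(\hat\delta)=0$ about $\delta_n^*$ gives first $\hat\delta-\delta_n^*=O_p(\varepsilon^3)$, and then $\hat\delta-\delta_n^*=\Omega_{1,1}^{-1}\dot Q_n(\delta_n^*)+O_p(\varepsilon^4)$. By \eqref{eq:coef} and \eqref{eq:key}, this is
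\begin{equation}\label{eq:star}
\hat\delta-\delta_n^*=\frac1n\sum_tu_t-\gamma\Lambda_n+O_p(v_3^{2/3}).
\end{equation}
Now $n^{-1}\sum_tu_t=\gamma A_3+O_p(v_4^{1/2})$ by \eqref{eq:red}, and $v_3^{2/3}\le Cv_4^{1/2}$ by \eqref{eq:holder}. This proves (i).

\emph{Limit laws.} Let $\rho\in\ell^3$. Then $A_1=o_p(n^{-1/6})$ and $A_2=o_p(n^{-1/3})$, so the last two terms of \eqref{eq:star} are $o_p(n^{-1/2})$. For a fixed vector $a$, write $a^\T u_t=\zeta_t+G(Z_t)$. Here $\zeta_t$ corresponds to $q_t=a^\T\Omega_{1,1}^{-1}\dot l_t(\delta_0)$, and $G$ has Hermite rank at least three by \eqref{eq:key}. The two sequences are uncorrelated at all lags, and each has summable autocovariances.

For later use, consider the sums over a fixed number of consecutive blocks of length $n$, each divided by $\sqrt n$. The theorem of \citet{bm} states that if $G$ is square integrable with Hermite rank at least $k$ and $\rho\in\ell^k$, then the block sums of $G(Z_t)$ converge to independent centred normal variables with variance $\sum_h\Cov(G(Z_0),G(Z_h))$. The analogous statement for $\zeta_t$ follows from \eqref{eq:gordin} and the martingale central limit theorem \citep[Corollary 3.1]{hh}. Its conditional variance and Lindeberg conditions hold by the ergodic theorem.

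The two limits are independent. To see this, let $w_n$ be any functions of $Z$ with values in $[1,2]$. Under the measures $w_n\,dP/Ew_n$, the $d_t$ remain martingale differences with the same conditional laws. The conditions of the martingale theorem persist because the densities are bounded by two. So if $M_n$ is a linear combination of the block sums of $\zeta_t$, then
\[
E(w_ne^{iM_n})-Ew_n\,Ee^{iM_n}\to0.
\]
By linearity this extends to all uniformly bounded complex functions $w_n$ of $Z$, and the joint characteristic function factorizes in the limit.

The block sums of $a^\T u_t$ therefore converge to independent $N(0,a^\T\Sigma a)$ variables, and their variances converge. Conditioning on $Z$ and the design gives $\Sigma\ge\Omega_{1,1}^{-1}\Omega_0\Omega_{1,1}^{-1}$, with $\Omega_0$ as in the proof of Lemma \ref{l:clt}. This proves (ii).

If $\rho\in\ell^2$, then $A_1^2=o_p(n^{-1/2})$. Hence
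\[
\hat\delta-\delta_0-\bar\alpha e_1=\frac1n\sum_t\{u_t+\tau_0H_2(Z_t)e_\tau\}+o_p(n^{-1/2}).
\]
The same argument applies with Hermite rank two. The added term is uncorrelated with $u_t$ at all lags, which gives $\Sigma'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
For $D\le1/2$ we have $v_3=o(v_2)$. By Theorem \ref{t:long}(i), we may replace $\hat\tau$ by $\kappa_{2,n}$ in (i) and (ii).

(i) The term $A_1^2=O_p(n^{-1/2})$ is negligible. The variable $nA_2/\tau_0$ has the law of $\sum_j\lambda_{nj}(N_j^2-1)$, where the $\lambda_{nj}$ are the eigenvalues of $R$. We have $\max_j\lambda_{nj}=O(n^{1/2})$ and $\sum_j\lambda_{nj}^2\sim2\lambda^2n\log n$, so Lindeberg's theorem applies.

(ii) Let $\mathcal K_n$ have kernel $n^D\rho(\lceil nu\rceil-\lceil nv\rceil)$. This kernel is bounded in modulus by $C|u-v|^{-D}$, which is square integrable. Dominated convergence gives $\mathcal K_n\to\lambda\mathcal K$ in Hilbert--Schmidt norm. The ordered eigenvalues $\omega_{nj}$ of $\mathcal{PK}_n\mathcal P$ therefore converge in $\ell^2$ to $\lambda\omega_j$. Now $n^D(\kappa_{2,n}-E\kappa_{2,n})$ has the law of $\tau_0\sum_j\omega_{nj}(N_j^2-1)$, and
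\[
n^D(E\kappa_{2,n}-\tau_0)=-n^D\Var(\bar\alpha)\to-\frac{2\lambda\tau_0}{(1-D)(2-D)}.
\]

(iii) Here $v_3=O(n^{-3D})$ and $v_4=o(n^{-3D})$. Thus $\hat\beta_j-\beta_{0,j}=\gamma_j\kappa_{3,n}+o_p(n^{-3D/2})$, which gives the upper bound. The $L^2$ and $L^4$ norms of cubic polynomials in Gaussian variables are equivalent. By the Paley--Zygmund inequality, the lower bound will follow from $\|\kappa_{3,n}\|_2\ge cn^{-3D/2}$.

Fix $\theta\in(0,1)$, let $G_n$ be $\sum_{t\le\theta n}Z_t$ scaled to unit variance, and put $\varphi_t=\Cov(Z_t,G_n)$. Then
\[
E\{\kappa_{3,n}H_3(G_n)\}=6\tau_0^{3/2}\,\frac1n\sum_t(\varphi_t-\bar\varphi)^3.
\]
The function $n^{D/2}\varphi_{\lceil nu\rceil}$ converges boundedly to a positive multiple of $\theta^{-1}\int_0^\theta|u-v|^{-D}dv$. As $\theta\to0$, the latter function tends to $u^{-D}$ in $L^3[0,1]$. For uniform $u$, the third central moment of $u^{-D}$ is
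\[
\frac{2D^3(1+D)}{(1-D)^3(1-2D)(1-3D)}>0.
\]
So for a small fixed $\theta$, $n^{3D/2}E\{\kappa_{3,n}H_3(G_n)\}$ has a positive limit. The Cauchy--Schwarz inequality gives the required bound.

For an example, take $m_t=1$, $x_t=(1,\xi_t)$ and $\beta_0=(0,1)$, and write $f=f_{\tau_0}$. The functions $f,f',f''$ are linearly independent on $\R$, as their Fourier transforms show, and hence on $(0,\infty)$ by analyticity. Choose three positive points at which they are linearly independent, and let the $\xi_t$ be independent and uniform on these points. The binary case of the proof of Lemma \ref{l:id} verifies Condition \ref{c:id}, since three positive points would give a positive zero of $G''$.

By \eqref{eq:coef}, $6\gamma$ is the coefficient vector in the least squares regression of $f''(\xi)$ on $(f(\xi),\xi f(\xi),f'(\xi)/2)$ with weights $1/\{F_{\tau_0}(1-F_{\tau_0})\}$. The fit is exact on three points. If $\gamma_2$ were zero, then $f,f',f''$ would be linearly dependent there. Hence $\gamma_2\ne0$.
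\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sub}]
Let $a$ vanish outside the relevant coordinates, and let $\varsigma^2$ be $a^\T\Sigma a$ or $a^\T\Sigma'a$ as appropriate. Put $N=n-k+1$ and
\[
X_i=k^{-1/2}\sum_{t=i}^{i+k-1}a^\T\Omega_{1,1}^{-1}\dot l_t(\delta_0).
\]
By Theorem \ref{t:long}, \eqref{eq:red} and \eqref{eq:deriv}, both $\hat\delta-\delta_0$ and $\hat\Gamma-\Omega_{1,1}$ are $O_p(v_1^{1/2})$. Hence, using \eqref{eq:holder},
\[
\frac1N\sum_{i=1}^N(a^\T\hat B_i-X_i)^2\le O_p(kv_1)\,\frac1N\sum_{t=1}^n|x_t|^4=o_p(1).
\]
It remains to show that $N^{-1}\sum_iX_i^2\to\varsigma^2$ in probability.

Since $a^\T e_1=0$, the summands of $X_i$ are $a^\T u_t+\tau_0(a^\T e_\tau)H_2(Z_t)$. Fix $L$. By the proof of Theorem \ref{t:long}, the variables $X_{1+jk}$, $0\le j<L$, converge to independent $N(0,\varsigma^2)$ variables, and $EX_1^2\to\varsigma^2$. Their squares are thus uniformly integrable, and
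\[
\limsup_{n\to\infty}E\Big|\frac1L\sum_{j<L}X_{1+jk}^2-\varsigma^2\Big|\le\varsigma^2\sqrt{2/L}.
\]
The averages over $i\le N$ of $X_i^2$ and of $L^{-1}\sum_{j<L}X_{i+jk}^2$ differ by $O(Lk/n)$ in $L^1$. Stationarity therefore gives $\limsup_nE|N^{-1}\sum_iX_i^2-\varsigma^2|\le\varsigma^2\sqrt{2/L}$. Let $L\to\infty$, and recover the matrix entries by polarization.
\end{proof}

\end{document}
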